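# The Exact Asymptotic Power Envelope for Tukey-Type Interaction Models with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukey-type tests replace a large space of interactions by the product of two estimated main effects. We determine when this is optimal and what to do when it is not. We assume Gaussian errors with known covariance, a positive interaction coefficient, and main effects lying in regular ellipsoids with a ball removed. We find the exact asymptotic maximin power for testing the interaction, and for testing one main effect in its presence. Each main effect enters through one number, the value of an extremal problem that joins those of Ingster and Pinsker. At nontrivial power, Tukey's test is asymptotically maximin if and only if both main effects are consistently detectable; they need not be estimable. Otherwise every choice of estimated main effects loses power, and the bound is reached by a series that begins with the statistics of Tukey and Mandel. The envelope holds for large two-way tables. It also holds for the additive repeated-measures model of Carroll, Maity, Mammen and Yu, provided that the nonparametric covariates are independent, uniform and independent of the parametric ones, and that a saturated sieve model can be fitted with negligible bias.

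**Keywords:** Additive models; Interaction testing; Maximin power; Repeated measures; Spiked matrices; Tukey-type models

## 1 Introduction

We consider testing in models whose interaction is proportional to the product of two unknown main effects. The simplest is the two-way table

$$Y_{ij}=m_0+\mu_i+\theta_j+\gamma\mu_i\theta_j+\epsilon_{ij}.\tag{1}$$

Tukey (1949) tested $\gamma=0$ by regressing the residuals on the product of the estimated main effects. Chatterjee et al. (2006) used the same structure to gain power in testing a main effect, and Maity et al. (2009) let the other main effect be nonparametric. Carroll, Maity, Mammen and Yu (2009, Section 6), hereafter CMMY, treated repeated measures $j=1,\dots,J$ on subjects $i=1,\dots,n$, with

$$Y_{ij}=m_0+M(X_{ij})+\{1+\gamma M(X_{ij})\}Z_{ij}^\top\theta+\epsilon_{ij},\qquad M(x)=\sum_{d=1}^Dm_d(x_d).\tag{2}$$

They obtained the null distribution of a score statistic for $\theta=0$ in which $M$ is replaced by an estimate. The purpose of such a test is to gain power, but they did not determine how much can be gained or whether their test gains it.

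There is a long literature on (1). It contains power calculations (Ghosh and Sharma 1963; Hegemann and Johnson 1976) and competing tests (Mandel 1961; Johnson and Graybill 1972; Boik 1993). Optimality theory exists at two extremes. When the nuisance main effect is estimable, one can use the theory of tests with a parameter that is unidentified under the null hypothesis (Andrews and Ploberger 1994; Song et al. 2009). When nothing is known about either main effect, the problem is to detect a spike in a random matrix (Onatski et al. 2013; El Alaoui and Jordan 2018; Banerjee and Ma 2022). With one side scalar, it resembles testing with many weak instruments (Andrews and Stock 2007). We know of no power envelope covering the range between these cases.

This paper gives one, under the conditions of Section 2. The two main effects are summarized by numbers $A$ and $B$ that measure how much of each can be learned from the data. If $g$ is the standardized interaction coefficient and $\lambda=g^2\sqrt{AB}<1$, the maximin power for the interaction is asymptotically $\Phi(\sigma_I-z_\alpha)$, where

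$$\sigma_I^2=\frac{g^2AB+\lambda^2(A+B)/2}{1-\lambda^2}-\frac12\log(1-\lambda^2).\tag{3}$$

For the problem of CMMY, with many coordinates in $\theta$, it is $\Phi(\sigma_M-z_\alpha)$, where

$$\sigma_M^2=\sigma_I^2+\frac B2=\frac{B(1+g^2A)^2}{2(1-\lambda^2)}-\frac12\log(1-\lambda^2).\tag{4}$$

Here $\Phi$ is the standard normal distribution function and $z_\alpha$ is its upper $\alpha$ quantile. We put $\sigma_I=\sigma_M=\infty$ if $\lambda\ge1$. Tukey's statistic collects only the term $g^2AB$ of (3). The logarithm is the known answer for spiked matrices.

Section 2 introduces a canonical model and defines $A$ and $B$. Section 3 describes the tests and states the main results. Sections 4 and 5 apply them to (1) and (2), and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 The Canonical Model and its Properties

### 2.1 The Two Testing Problems

We observe

$$a=u+\xi_1\in\mathbb R^{q_1},\qquad b=v+\xi_2\in\mathbb R^{q_2},\qquad C=g\,uv^\top+\Xi,\tag{5}$$

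where all entries of $\xi_1,\xi_2,\Xi$ are independent standard normal. Everything may depend on $n$, and limits are taken as $n\to\infty$. For $R_1,L_1>0$ and $c_i\ge0$, let

$$\mathcal U=\Big\{u:\ \|u\|^2\ge R_1,\ \sum_ic_iu_i^2\le L_1\Big\}.$$

Define $\mathcal V$ in the same way from $R_2,L_2$ and $c_j'$. Taking $c_i\equiv0$ removes the smoothness constraint. The alternative is always

$$u\in\mathcal U,\qquad v\in\mathcal V,\qquad g\ge g_n\ge0.$$

In **Problem I** the null hypothesis is $g=0$. In **Problem M** it is $v=0$. The other parameters are unrestricted under the null. The *maximin power* $\pi_n$ is the supremum, over tests of level $\alpha\in(0,1)$, of the smallest power on the alternative.

### 2.2 The Learnable Part of a Main Effect

Let $f(x)=x^2/(1+x)$ and

$$A=A(R_1,L_1)=\min\Big\{\sum_if(s_i):\ s_i\ge0,\ \sum_is_i\ge R_1,\ \sum_ic_is_i\le L_1\Big\}.\tag{6}$$

The minimizer $s$ is unique and satisfies $\sum s_i=R_1$. Put

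$$r_i=\frac{s_i}{1+s_i},\qquad w_i=\frac{s_i}{\|s\|},\qquad \hat u=\frac{(r_ia_i)_i}{\|(r_ia_i)_i\|}.$$

For $\mathcal V$, denote the corresponding objects by $B$, $t$, $r'$, $w'$ and $\hat v$. In (3) and (4), $g$ stands for $g_n$. We impose the following on both classes.

**Assumptions**

- **A1.** $A(R_1,L_1/2)=O\{A(R_1,L_1)\}$.
- **A2.** Either $A\to\infty$, or $A$ is bounded and $\max_is_i^2=o(A)$.

If $c_i\equiv0$, then $A=R_1^2/(q_1+R_1)$, and both assumptions hold along subsequences when $q_1\to\infty$. Additive Sobolev classes are covered in Section 5.

**Remark 1.** Since $f'(s_i)=r_i(2-r_i)$, the Kuhn–Tucker conditions give

$$r_i=1-\{1-(\kappa_0-\kappa_1c_i)_+\}^{1/2}\tag{7}$$

for some $\kappa_0,\kappa_1\ge0$. For small $\kappa_0$ this is approximately proportional to Ingster's testing weights $(\kappa_0-\kappa_1c_i)_+$; see Ingster and Suslina (2003). At $\kappa_0=1$ it is the estimation filter $\{1-(\kappa_1c_i)^{1/2}\}_+$ of Pinsker (1980).

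**Remark 2.** The condition $A\to\infty$ says exactly that $\mathcal U$ can be tested consistently against $u=0$ from $a$; see Appendix A.1. This is much weaker than estimability. When $c_i\equiv0$, it requires $R_1\gg\sqrt{q_1}$, whereas estimation with vanishing relative error requires $R_1\gg q_1$.

## 3 Optimal Testing

### 3.1 The Method

Each statistic $T$ below is compared with its conditional null distribution, given $(a,b)$ in Problem I and given $a$ in Problem M. This distribution is free of nuisance parameters and can be simulated, so the level is exact.

**Case 1: $A,B\to\infty$.** In Problem I, use Tukey's statistic $T=\hat u^\top C\hat v$.

**Case 2: $A\to\infty$ and $B$ is bounded.** Put $y=C^\top\hat u$ and $\rho=g_n\sqrt A$. In Problems I and M, respectively, use

$$T=\sum_jw_j'\Big\{\rho b_jy_j+\frac{\rho^2}2(y_j^2-1)\Big\},\qquad T=\sum_jw_j'\Big\{\frac{(b_j+\rho y_j)^2}{1+\rho^2}-1\Big\}.\tag{8}$$

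The first combines statistics of Tukey's and Mandel's types. The second is a weighted form of the score statistic of CMMY at a fixed $\gamma$. In Problem I with $A$ bounded and $B\to\infty$, exchange the two sides.

**Case 3: $A$ and $B$ are bounded.** A *diagram* $H$ is a connected bipartite multigraph with left and right vertices, which may carry legs. Edges and legs are called *items*, and every vertex must meet exactly two items. Thus $H$ is a cycle, possibly a double edge, or a path with a leg at each end. For Problem I we use all diagrams with at least one edge. For Problem M we add the single right vertex with two legs.

Label the left vertices by indices $i$ and the right vertices by indices $j$, allowing repetitions. An edge then stands for $C_{ij}$, a left leg for $a_i$, and a right leg for $b_j$. Define

$$W_H=\sum_{\text{labelings}}\ \prod_{\text{left}}w_i\prod_{\text{right}}w_j'\ :\!\prod\text{items}\!:$$

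where the colons denote the Wick product: the $k$th power of any observation is replaced by its $k$th monic Hermite polynomial. The path with one edge gives Tukey's statistic, and the paths with two edges give Mandel-type statistics.

Suppose that $H$ has $e$ edges, $l_1$ left legs and $l_2$ right legs. Let $\mathrm{aut}(H)$ be the number of its side-preserving automorphisms, acting on items, and let

$$h_H^2=\lambda^eA^{l_1/2}B^{l_2/2},\qquad T_\ell=\sum_{H:\,e\le\ell}\frac{h_HW_H}{\mathrm{aut}(H)}.\tag{9}$$

We take $A$, $B$ and $\lambda$ to be convergent, and omit any diagram with $h_H\to0$. For fixed $\ell$, $T_\ell$ is computable in polynomial time.

### 3.2 Asymptotic Theory

Write $\sigma$ for $\sigma_I$ or $\sigma_M$, according to the problem.

**Theorem 1.** *Assume A1 and A2 for both classes, and in Problem M assume that $B$ is bounded. Then*

$$\pi_n-\Phi(\sigma-z_\alpha)\to0.$$

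*If $\sigma$ has a finite positive limit, the tests of Cases 1 and 2 attain this power. In Case 3, $T_\ell$ attains it as $n\to\infty$ and then $\ell\to\infty$.*

**Remark 3.** The theorem allows every strength of the main effects, from $A\to0$ to $A\to\infty$, and any ratio $q_1/q_2$. The method of matching a second moment with cycle counts is due to Janson (1995). It was applied to spiked matrices by Banerjee and Ma (2022), and with a different kind of side information by Lu and Sen (2023). A related regime occurs for spherical spin glasses in a small external field (Baik et al. 2021).

### 3.3 Efficiency of Plug-in Tests

The next result covers every way of estimating the main effects.

**Theorem 2.** *Make the assumptions of Theorem 1, and let $\sigma$ have a finite positive limit.*

*(a) In Problem I, suppose that a level-$\alpha$ test uses $C$ only through $e_1^\top Ce_2$, where $e_1,e_2$ are unit vectors depending on $(a,b)$. Its smallest power is at most*

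$$\Phi(g_n\sqrt{AB}-z_\alpha)+o(1).$$

*Some test of this form is asymptotically maximin if and only if $A\to\infty$ and $B\to\infty$.*

*(b) In Problem M, suppose that a level-$\alpha$ test uses $C$ only through $C^\top e_1$, where $e_1$ is a unit vector depending on $a$. Its smallest power is at most*

$$\Phi\{(1+g_n^2A)\sqrt{B/2}-z_\alpha\}+o(1).$$

*Some test of this form is asymptotically maximin if and only if $\lambda\to0$. This holds whenever $A\to\infty$.*

If $A$ is bounded and $\lambda\to0$, then $\sigma_M^2=B/2+o(1)$. Thus, when $A$ is bounded, a plug-in test is optimal only if the interaction adds no power.

CMMY keep the dimension of $\theta$ fixed. Then A2 fails for $\mathcal V$ in Problem M, and the following result applies instead.

**Theorem 3.** *Let $q_2=p$ be fixed, let $c_j'\equiv0$, and let $R_2\to R\in(0,\infty)$. Assume A1 for $\mathcal U$, $A\to\infty$ and $g_n^2A\to\rho_0^2<\infty$. In Problem M,*

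$$\pi_n\to\Pr\big[\chi_p^2\{(1+\rho_0^2)R\}>\chi^2_{p,\alpha}\big],$$

*where $\chi_p^2(\cdot)$ is noncentral chi-squared and $\chi^2_{p,\alpha}$ is the central critical value. The limit is attained by the score statistic $\|b+\rho y\|^2/(1+\rho^2)$.*

## 4 The Two-Way Layout

Let (1) have $q_1+1$ rows, $q_2+1$ columns, centered main effects and independent standard normal errors. Orthonormal contrasts reduce it to (5), with

$$\|u\|^2=(q_2+1)\sum\mu_i^2,\qquad\|v\|^2=(q_1+1)\sum\theta_j^2,\qquad g=\frac{\gamma}{\sqrt{(q_1+1)(q_2+1)}}.$$

Take $c_i\equiv c_j'\equiv0$. Then $\hat u=a/\|a\|$ and $\hat v=b/\|b\|$, so that $\hat u^\top C\hat v$ is Tukey's original statistic.

**Corollary 1.** *Let $q_1,q_2\to\infty$, and let $\sigma_I$ have a finite positive limit. Tukey's one-sided test is asymptotically maximin if and only if $R_1/\sqrt{q_1}\to\infty$ and $R_2/\sqrt{q_2}\to\infty$. In that case his two-sided $F$ test, which estimates the error variance, is asymptotically maximin against $|g|\ge g_n$.*

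Table 1 shows the size of the loss. At $A=B=4$, the best 5% test of either main effect has limiting power 0.41.

**Table 1.** Limiting smallest power in Problem I for $A=B=4$ and $\alpha=0.05$, computed from (3) and (9).

| $\lambda$ | Tukey | Tukey and Mandel terms | Envelope |
|---|---|---|---|
| 0.2 | 0.23 | 0.25 | 0.26 |
| 0.5 | 0.41 | 0.53 | 0.65 |
| 0.8 | 0.56 | 0.77 | 0.99 |

## 5 The Additive Model for Repeated Measures

We return to (2), with $J$ fixed. The dimensions $D$ of $X_{ij}$ and $p$ of $Z_{ij}$ may grow with $n$.

**Assumptions**

- **B1.** Subjects are independent and identically distributed. The error vectors are $\mathrm{Normal}(0,\Sigma)$ and independent of the covariates, with $\Sigma$ fixed, known and positive definite.
- **B2.** The $X_{ij}$ are independent and uniform on $[0,1]^D$. The $Z_{ij}$ are independent of them, centered, and satisfy $\|Z_{ij}\|^2=O(p)$ and $\mathrm{cov}(Z_{ij},Z_{ik})=\Gamma_{jk}I_p$, with $\Gamma_{jj}=1$.
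- **B3.** Under both hypotheses, $m_d(x)=\sum_{k\ge1}\mu_{dk}\sqrt2\cos(\pi kx)$ and $\sum_{d,k}k^{2\beta}\mu_{dk}^2\le L_0$, with fixed $\beta>1/2$ and $L_0$.

Assumption B2 allows $Z$ to be constant within subjects, as a genotype is. The null hypothesis is $\gamma=0$ in Problem I and $\theta=0$ in Problem M. The alternative is

$$\|M\|_2\ge\delta_n,\qquad\|\theta\|\ge\tau_n,\qquad\gamma\ge\gamma_n,\qquad\gamma\|\theta\|\le G_n,$$

where $0<\delta_n^2\le L_0/3$, $\tau_n>0$ and $G_n\ge2\gamma_n\tau_n$. Put $k_*=(L_0/\delta_n^2)^{1/(2\beta)}$.

- **B4.** There are integers $K$ such that, with $q=(1+DK)(1+p)$,
$$k_*=o(K),\qquad q\log q=o(n),\qquad q(1+G_n^2)K^{-2\beta}\to0.$$

Let $N=n\,\mathrm{tr}(\Sigma^{-1})$ and $N_Z=n\,\mathrm{tr}(\Sigma^{-1}\Gamma)$. Define $A$ by (6) on the indices $d\le D$ and $k\le K$, with

$$c_{dk}=k^{2\beta},\qquad R_1=N\delta_n^2,\qquad L_1=NL_0.$$

Finally, put $R_2=N_Z\tau_n^2$, $B=R_2^2/(p+R_2)$ and $g_n=\gamma_n/\sqrt{N_Z}$.

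**Theorem 4.** *Assume B1–B4, and let $\pi_n$ be the maximin power in model (2).*

*(a) Suppose that $p\to\infty$ or $B\to\infty$, and in Problem M that $B$ is bounded. Then $\pi_n-\Phi(\sigma-z_\alpha)\to0$.*

*(b) Suppose that $p$ is fixed, $R_2\to R\in(0,\infty)$, $A\to\infty$ and $g_n^2A\to\rho_0^2<\infty$. Then in Problem M, $\pi_n$ has the limit given in Theorem 3.*

*(c) We have $A\asymp R_1^2/(R_1+Dk_*)$. Moreover, $A\to\infty$ if and only if $\delta_n\gg(D/n^2)^{\beta/(4\beta+1)}$, and $A/R_1\to1$ if and only if $\delta_n\gg(D/n)^{\beta/(2\beta+1)}$.*

The tests are those of Section 3, applied to generalized least squares coefficients to which a vanishing amount of noise is added.

**Remark 4.** There are three ranges for the problem of CMMY.

1. Above the estimation rate for $M$, the interaction multiplies the noncentrality by $1+\gamma_n^2\delta_n^2N/N_Z$, as it would if $M$ were known.
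2. Between the detection and estimation rates, the score statistic remains optimal when it is built from the filter (7). The factor falls to $1+\gamma_n^2A/N_Z$.
3. At or below the detection rate, with $p\to\infty$, the full series (9) is used.

## 6 Discussion and Conclusions

Substituting estimated main effects into Tukey's model is optimal whenever those effects are detectable, even if the estimates are nearly orthogonal to the truth. When a main effect is only marginally detectable, the interaction data carry useful information about it, and (3) measures what substitution then loses.

The results have several limits. Apart from Tukey's test in Corollary 1, the optimal tests are tuned to the alternative class. In particular, we do not claim that maximizing the score statistic over $\gamma$ attains the envelope at each $\gamma$. Theorem 4 does not cover dependence between $X$ and $Z$, unknown $\Sigma$, or more interaction coefficients than subjects. The case of fixed dimension on a side whose parameter $A$ or $B$ is bounded is covered only by Theorem 3.

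## Appendix: Proofs and Complements

Statements about alternatives are uniform, since they are proved along arbitrary sequences of alternatives. We pass to subsequences so that $A$, $B$, $\lambda$ and $\sigma$ converge in $[0,\infty]$. We drop the subscript from $R_1$ and $L_1$ when only one side is involved.

If $\sigma$ is bounded, then $\limsup\lambda<1$, and

$$g_n^2AB,\qquad g_n^4A^2B,\qquad g_n^4AB^2\quad\text{are bounded}.\tag{A.1}$$

If also $A\to\infty$, then

$$\lambda^2=\frac{g_n^4A^2B}A\to0,\qquad g_n^4AB^2=\frac{(g_n^2AB)^2}A\to0.\tag{A.2}$$

### A.1 The Extremal Problem

**Lemma 1.** *The following hold, with (i) and (ii) uniform over $u\in\mathcal U$.*

*(i) If $A\to\infty$, then $\hat u^\top u\ge\{1-o_p(1)\}\sqrt A$.*

*(ii) If $A$ is bounded, then $\|s\|^2\sim A$, $\max w_i\to0$ and $\sum w_iu_i^2\ge\{1-o(1)\}\sqrt A$.*

*(iii) For $0<\eta\le1/4$, there is $s'\ge0$ with $\sum s_i'=(1+\eta)R$, $\sum c_is_i'\le(1-\eta)L$ and $\sum f(s_i')\le\{1+O(\eta)\}A$.*

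*Proof.* The vector $(u_i^2)$ is feasible in (6). Convexity and optimality of $s$ give

$$\sum r_i(2-r_i)(u_i^2-s_i)\ge0.\tag{A.3}$$

For (i), let $x=(r_ia_i)_i$, $X=\sum r_iu_i^2$ and $Y=\sum r_i^2(1+u_i^2)$. Since $r_is_i=r_i^2(1+s_i)=f(s_i)$, (A.3) gives $2X-Y\ge A$. Hence $X\ge A/2$ and $Y\le X^2/A$.

Now $x^\top u$ has mean $X$ and variance at most $Y\le2X$. Also, $\|x\|^2$ has mean $Y$ and variance at most $4Y\le8X$. Therefore $x^\top u=X\{1+o_p(1)\}$ and

$$\|x\|^2\le X^2/A+o_p(X)=(X^2/A)\{1+o_p(1)\}.$$

This proves (i).

For (ii), A2 gives $\max s_i\to0$. Thus $f(s_i)\sim s_i^2$ and $r_i(2-r_i)\sim2s_i$ uniformly, and the claims follow from A2 and (A.3).

For (iii), let $s^\circ$ be the minimizer for $(R,L/2)$, and take $s'=(1+\eta)\{(1-4\eta)s+4\eta s^\circ\}$. Use A1, convexity, and $f(\kappa x)\le\kappa^2f(x)$ for $\kappa\ge1$. ∎

We can now justify Remark 2. By (A.3), the statistic $\sum r_i(2-r_i)(a_i^2-1)$ has mean $m\ge A$ on $\mathcal U$ and variance at most $8A+4m$. Under $u=0$ it has mean zero and variance at most $8A$. It is therefore consistent if $A\to\infty$. If $A$ is bounded, the mixture over $u_i=\pm\sqrt{s_i}$ has a likelihood ratio with second moment $\prod\cosh s_i=O(1)$, so no test is consistent.

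### A.2 Power of the Tests

Let $S$ be the conditional null distribution function of $T$, evaluated at $T$ and transformed by $\Phi^{-1}$. A nonconstant polynomial in Gaussian variables has no atoms, so $S$ is standard normal under every null parameter. Suppose that $\sigma\to\sigma_0\in(0,\infty)$. We show that, on the alternative,

$$\liminf\Pr(S>x)\ge\Phi(\sigma_0-x)\qquad\text{for every }x.\tag{A.4}$$

In Case 3, $\sigma_0$ is to be replaced by a number $\sigma_{0,\ell}$ that increases to $\sigma_0$.

Let $T^*$ be a draw from the conditional null distribution. Let $T^\circ$ and $T^{*\circ}$ be the same statistics with all signals deleted. For (A.4), it suffices to find $\nu>0$ and $m\ge\{\sigma_0-o_p(1)\}\nu$ such that

$$T=T^\circ+m+o_p(\nu+m),\qquad T^*=T^{*\circ}+o_p(\nu+m),\tag{A.5}$$

where $T^\circ/\nu$ is asymptotically standard normal, and so is $T^{*\circ}/\nu$ conditionally, in probability.

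**Case 1.** Given $(a,b)$, $T$ is normal with variance one and mean $g(\hat u^\top u)(\hat v^\top v)$. Lemma 1(i) and (A.2) give (A.4).

**Case 2.** Given $a$, we have $y=\rho'v+\xi_3$. Here $\xi_3$ is standard normal and independent of $b$, and $\rho'=g\hat u^\top u\ge\{1-o_p(1)\}\rho$. Put $Y=\sum w_j'v_j^2\ge\{1-o(1)\}\sqrt B$ and $\bar w=\max w_j'$, and note that $\sum w_j'^2v_j^2\le\bar wY$. In both problems, the two normal limits follow from Lyapunov's theorem, since $\sum w_j'^2=1$ and $\bar w\to0$.

In Problem M, the vector $(b+\rho y)/\sqrt{1+\rho^2}$ equals $\kappa v$ plus standard noise, with $\kappa^2\ge\{1-o_p(1)\}(1+\rho^2)$. Take $\nu=\sqrt2$ and $m=\kappa^2Y$. The term linear in the noise has variance at most $4\bar wm$. Finally, $\sigma^2=B(1+\rho^2)^2/2+o(1)$ by (A.2).

In Problem I, take

$$\nu^2=\rho^2+\rho^4/2,\qquad m=Y(\rho\rho'+\rho^2\rho'^2/2).$$

By (A.2), $\sigma^2=B\nu^2+o(1)$. Hence $m/\nu\ge\sigma_0-o_p(1)$, and $\rho$ is bounded away from zero. The terms of $T$ and $T^*$ that are linear in the noise have variance $O_p(\bar wY\rho^4\rho'^2)=o_p(\nu m)$. This proves (A.5).

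**Case 3.** First let all signals vanish. By Wick's formula (Janson 1997, Chapter 3), $E\prod_kW_{H_k}$ is a sum over perfect matchings of the items. Only items of the same type, belonging to different factors, may be matched.

A matching forces the corresponding vertices to have equal labels. This partitions the vertices into classes of size at least two. A left class of size $k$ contributes $\sum_iw_i^k$, which is one if $k=2$ and $o(1)$ if $k>2$. The same holds on the right.

If every class has size two, both items at a vertex are matched with the items at its partner. By connectedness, the matching then pairs off whole diagrams through isomorphisms. The limiting moments are therefore those of independent $\mathrm{Normal}\{0,\mathrm{aut}(H)\}$ variables, one for each $H$.

The same calculation applies jointly to two independent resamplings. Every diagram contains a resampled item, so diagrams from different resamplings cannot be paired. The two copies of $T^{*\circ}$ are thus asymptotically independent. The variance of any bounded continuous conditional moment consequently tends to zero, which gives the conditional normal limit. The limiting variance is

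$$\nu^2=\sigma_{0,\ell}^2=\lim\sum_{H:\,e\le\ell}h_H^2/\mathrm{aut}(H).$$

A cycle with $2k$ edges has $2k$ automorphisms. A path has two if its ends are on the same side, and one otherwise. The complete sum for Problem I is therefore

$$\sum_{k\ge1}\frac{\lambda^{2k}}{2k}+\sqrt{AB}\sum_{k\ge0}\lambda^{2k+1}+\frac{A+B}2\sum_{k\ge1}\lambda^{2k}=\sigma_I^2.$$

The extra diagram in Problem M adds $B/2$.

Now restore the signals. Put $X=\sum w_iu_i^2$, $Y=\sum w_j'v_j^2$ and $\Lambda=g^2XY$. Wick products obey the binomial expansion, so $W_H$ is a sum over all ways of declaring each item to be signal or noise. The all-signal term is

$$EW_H=(\Lambda^eX^{l_1}Y^{l_2})^{1/2}\ge\{1-o(1)\}h_H,$$

by Lemma 1(ii). Hence $m=ET_\ell\ge\nu^2-o(1)$.

Consider a term containing both signal and noise. Suppose its signal items comprise $e'$ edges, $l_1'$ left legs and $l_2'$ right legs. A Wick form of degree $k$ has second moment at most $k!$ times the sum of its squared coefficients. That sum factorizes over vertices. A left vertex meeting zero, one or two signal items contributes, respectively,

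$$1,\qquad\sum w_i^2u_i^2\le X\max w_i,\qquad X^2,$$

and similarly on the right. By connectedness, some vertex meets exactly one signal item. The second moment is thus $o(\Lambda^{e'}X^{l_1'}Y^{l_2'})$.

For a retained diagram, $h_H$ is bounded away from zero, while $\lambda$, $A$ and $B$ are bounded. Each of $\Lambda,X,Y$ that occurs in $EW_H$ is therefore bounded away from zero. The second moment is consequently $o\{(EW_H)^2\}=o(m^2)$. Every term of $T^*-T^{*\circ}$ is also of this mixed form. This proves (A.5).

### A.3 Least Favorable Priors

For a prior on $u$, let $\bar u=E(u\mid a)$ and $m_1=\|\bar u\|^2$. Let $Q_1=u^\top u'$, where $u$ and $u'$ are independent posterior draws. Then $E(Q_1\mid a)=m_1$.

**Lemma 2.** *For each small $\eta>0$, there is a product prior with the following properties.*

*(i) With probability tending to one, $u\in\mathcal U$, $\|u\|^2\le2R$ and $m_1\le\{1+O(\eta)\}A$.*

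*(ii) For every real $x$, $E[\exp\{x(Q_1-m_1)\}\mid a]\le\exp(x^2V_1/2)$. Here $V_1\sim A$ if $A$ is bounded, and $V_1=O_\eta(A)$ if $A\to\infty$.*

*(iii) $\max_i\mathrm{var}(u_i\mid a)=o(\sqrt A)$.*

*Proof.* If $A$ is bounded, take $u_i=\pm\sqrt{s_i}$ with independent fair signs. Then $u\in\mathcal U$, and $\bar u_i^2=s_i\tanh^2(\sqrt{s_i}a_i)\le s_i^2a_i^2$. Thus

$$Em_1\le\sum s_i^2(1+s_i)\sim A,\qquad\mathrm{var}(m_1)=O\Big(\sum s_i^4\Big)=o(A^2).$$

Hoeffding's lemma gives (ii) with $V_1=\|s\|^2$, and A2 gives (iii).

If $A\to\infty$, take $s'$ from Lemma 1(iii). Let $\zeta$ have a smooth compactly supported density with mean zero, variance one and Fisher information $\mathcal I\le1+\eta^2$. A smoothly truncated and rescaled normal density has these properties. Independently, put

- $u_i=\pm\sqrt{s_i'}$ if $s_i'\le\eta$;
- $u_i=\sqrt{s_i'}\,\zeta_i$ if $\eta<s_i'\le1/\eta$ and $c_i\le L/\sqrt A$;
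- $u_i=\sqrt{s_i'}$ otherwise.

Then $\mathrm{var}\|u\|^2=O_\eta(R)$ and $\mathrm{var}(\sum c_iu_i^2)=O_\eta(L^2/\sqrt A)$. Since $R\ge A\to\infty$, the first two claims of (i) follow.

In the first group, $E\bar u_i^2\le(1+\eta)^2f(s_i')$. In the second, we use the van Trees inequality as in Belitser and Levit (1995). It gives $E(u_i-\bar u_i)^2\ge s_i'/(s_i'+\mathcal I)$, and hence

$$E\bar u_i^2\le\frac{s_i'(s_i'+\eta^2)}{1+s_i'}\le(1+\eta)f(s_i').$$

In the third group, coordinates with $s_i'>1/\eta$ have $\bar u_i^2\le(1+\eta)f(s_i')$. There are at most $\sqrt A/\eta$ others, and they contribute $o(A)$ in total.

Thus $Em_1\le\{1+O(\eta)\}A$ for large $n$. The random summands of $m_1$ are independent, nonnegative and $O_\eta(1)$, so $\mathrm{var}(m_1)=O_\eta(A)$. This completes (i).

For a random coordinate, $u_i^2=O_\eta(s_i')$ and $s_i'\le1/\eta$. This gives (iii). Hoeffding's lemma gives (ii), with $V_1=O_\eta(\sum_{s_i'\le1/\eta}s_i'^2)=O_\eta(A)$. ∎

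Define $\bar v$, $m_2$, $Q_2$ and $V_2$ in the same way for $v$.

### A.4 Proof of Theorem 1

The next lemma is a form of the argument of Janson (1995).

**Lemma 3.** *Let $\mathcal L=dP_1/dP_0$. Suppose that $S$ is standard normal under $P_0$ and satisfies (A.4) under $P_1$. Suppose that there are events $\mathcal E$ with*

$$P_1(\mathcal E)\to1,\qquad\limsup E_0(\mathcal L^21_{\mathcal E})\le e^{\sigma_0^2}+\varepsilon.$$

*Then*

$$\limsup E_0\big(\mathcal L1_{\mathcal E}-e^{\sigma_0S-\sigma_0^2/2}\big)^2\le\varepsilon.$$

*Every test of asymptotic size at most $\alpha$ has limiting power at most $\Phi(\sigma_0-z_\alpha)+\sqrt\varepsilon$.*

*Proof.* Put $\mathcal L_0=e^{\sigma_0S-\sigma_0^2/2}$, so that $E_0\mathcal L_0^2=e^{\sigma_0^2}$. By (A.4) and Fatou's lemma applied to tail probabilities,

$$\liminf E_0(\mathcal L1_{\mathcal E}\mathcal L_0)=\liminf E_1(1_{\mathcal E}\mathcal L_0)\ge e^{\sigma_0^2}.$$

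Expanding the square gives the first claim. The second follows from the Cauchy–Schwarz inequality and the Neyman–Pearson lemma for $\mathcal L_0$. ∎

Suppose that $\sigma\to\sigma_0<\infty$. Let $P_1$ be the mixture under the priors of Lemma 2, with $g=g_n$. Let $\mathcal E$ be the event on which the bounds for $m_1$ and $m_2$ in Lemma 2(i) hold. Only the bound for $m_1$ is needed in Problem M.

**Problem I.** Let $P_0$ have the same priors and $g=0$. The law of $(a,b)$ is the same under $P_0$ and $P_1$, and

$$E_0(\mathcal L^2\mid a,b)=E\{\exp(g_n^2Q_1Q_2)\mid a,b\}.$$

Apply Lemma 2(ii) first to $Q_2$ and then to $Q_1$. This is the sub-Gaussian comparison of Perry et al. (2018), here made conditionally on the main-effect data. With independent standard normal $\zeta_1,\zeta_2$ and $\tilde\lambda^2=g_n^4V_1V_2$, we obtain

$$\begin{aligned}E_0(\mathcal L^2\mid a,b)&\le E_\zeta\exp\{g_n^2(m_1+\sqrt{V_1}\zeta_1)(m_2+\sqrt{V_2}\zeta_2)\}\\&=(1-\tilde\lambda^2)^{-1/2}\exp\Big\{\frac{g_n^2m_1m_2+g_n^4(m_1^2V_2+m_2^2V_1)/2}{1-\tilde\lambda^2}\Big\}.\end{aligned}\tag{A.6}$$

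**Problem M.** Let $P_0$ have the same prior on $u$, and $v=0$. Condition on $a$ only, and let $Q_2^0$ be the inner product of two independent prior draws of $v$. Since $B$ is bounded, $Q_2^0$ is centered and sub-Gaussian with parameter $V_2=\|t\|^2$. Hence

$$\begin{aligned}E_0(\mathcal L^2\mid a)&=E[\exp\{Q_2^0(1+g_n^2Q_1)\}\mid a]\\&\le(1-\tilde\lambda^2)^{-1/2}\exp\Big\{\frac{V_2(1+g_n^2m_1)^2}{2(1-\tilde\lambda^2)}\Big\}.\end{aligned}\tag{A.7}$$

If $A$ is bounded, then $V_1\sim A$. If $A\to\infty$, every term containing $V_1$ tends to zero by (A.2), as does its counterpart in $\sigma^2$. The same holds for $V_2$. In particular, $\tilde\lambda<1$ for large $n$. On $\mathcal E$, the right sides of (A.6) and (A.7) are therefore at most $e^{\sigma_0^2}+O(\eta)+o(1)$.

The priors give the classes probability tending to one, so (A.4) holds under $P_1$. Apply Lemma 3, and let $\eta\to0$ and, in Case 3, $\ell\to\infty$. This gives

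$$\limsup\pi_n\le\Phi(\sigma_0-z_\alpha).$$

If $\sigma_0=0$, use an independent normal variable as $S$. The reverse inequality is (A.4), and it is trivial when $\sigma_0=0$.

If $\sigma\to\infty$, decrease $g_n$ until $\sigma$ equals any given large constant. This is possible because $\sigma$ is continuous and increasing in $g_n$ on $\lambda<1$, and is bounded at $g_n=0$. The alternative becomes larger, so $\pi_n\to1$. ∎

The upper bound on power used only null parameters with $u\in\mathcal U$, and alternatives with $g=g_n$ and $\|v\|^2\le2R_2$. We use this fact in A.7.

### A.5 Proof of Theorems 2 and 3

We use the mixtures of A.4. By Lemma 2(iii), and its counterpart for $v$,

$$e_1^\top(u-\bar u)=o_p(A^{1/4}),\qquad e_2^\top(v-\bar v)=o_p(B^{1/4}).$$

**Theorem 2(a).** By (A.1) and the boundedness of $\lambda$,

$$g_n(e_1^\top u)(e_2^\top v)=g_n(e_1^\top\bar u)(e_2^\top\bar v)+o_p(1).$$

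Up to $o(1)$ in total variation, the test therefore sees a normal shift that is determined by $(a,b)$. With probability tending to one, the shift has absolute value at most $\{1+O(\eta)\}g_n\sqrt{AB}$. A smaller shift can be simulated from a larger one, so the Neyman–Pearson lemma gives the bound.

From (3),

$$\sigma_I^2-g_n^2AB\ge g_n^4AB(A+B+1)/2.$$

Suppose that $A$ or $B$ is bounded along a subsequence and that the right side tends to zero there. Then $g_n^2AB\to0$ and $\lambda\to0$, so $\sigma_I\to0$, a contradiction. Thus the bound is strictly below the envelope unless $A,B\to\infty$. Case 1 proves the converse.

**Theorem 2(b).** Reveal $\rho'=g_ne_1^\top u$ to the test. Given $(a,\rho')$, a sufficient statistic is $\sqrt{1+\rho'^2}\,v$ plus standard noise. With probability tending to one,

$$\sqrt B(1+\rho'^2)\le h:=\lim\sqrt B(1+g_n^2A)+O(\eta).$$

This observation can then be simulated from $(h/\sqrt B)^{1/2}v$ plus standard noise. For the latter, the second moment of the likelihood ratio is

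$$\prod_j\cosh(ht_j/\sqrt B)\le e^{h^2/2+o(1)}.$$

The weighted sum of squares of Case 2 satisfies (A.4) with shift $h/\sqrt2$. Lemma 3 gives the bound.

By (4), this bound has the same limit as the envelope exactly when $\lambda\to0$. It is then attained by Case 2 if $A\to\infty$, and by Case 3 with all edges omitted if $A$ is bounded. ∎

**Theorem 3.** The score statistic is exactly $\chi_p^2$ under the null. Given $a$, its noncentrality is $(1+\rho\rho')^2\|v\|^2/(1+\rho^2)$, where $\rho'=g\hat u^\top u$. By Lemma 1(i), this is at least $(1+\rho_0^2)R-o_p(1)$.

For the converse, give $u$ the prior of Lemma 2 and let $v$ be uniform on $\|v\|^2=R_2$. For fixed $v$, let $\mathcal L_v$ be the likelihood ratio given $a$. Let $\bar{\mathcal L}_v$ be the ratio obtained by replacing $u$ with $\bar u$. Lemma 2(ii) bounds $E_0(\mathcal L_v^2\mid a)$, and Jensen's inequality bounds the cross moment from below. Together they give

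$$E_0\{(\mathcal L_v-\bar{\mathcal L}_v)^2\mid a\}\le e^{R_2(1+g_n^2m_1)}\big(e^{g_n^4R_2^2V_1/2}-1\big).$$

This tends to zero on $\mathcal E$, since $g_n^4V_1=O_\eta(1/A)$. We may therefore replace $u$ by $\bar u$.

The sufficient statistic is then $\sqrt{1+g_n^2m_1}\,v$ plus standard noise. On $\mathcal E$ it can be simulated from the same observation with $m_1$ replaced by $\{1+O(\eta)\}A$. Against the uniform prior, the Neyman–Pearson test for that observation is the chi-squared test. Let $\eta\to0$. ∎

### A.6 Proof of Corollary 1

We have $A\to\infty$ exactly when $R_1/\sqrt{q_1}\to\infty$, and similarly for $B$. The first claim follows from Theorem 2(a) and Case 1.

For the second, let $S=\hat u^\top C\hat v$. Apply Lemma 3 to $g=g_n$ and, after changing the sign of $C$, to $g=-g_n$. The equal mixture of the two alternatives has likelihood ratio within $O(\sqrt\eta)+o(1)$, in $L^1$, of $e^{-\sigma_0^2/2}\cosh(\sigma_0S)$. Hence rejecting for large $|S|$ is asymptotically maximin.

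Given $(a,b)$, the numerator of Tukey's $F$ statistic has noncentrality $\nu_1=g^2(\hat u^\top u)^2(\hat v^\top v)^2$. Its residual sum of squares has $q_1q_2-1$ degrees of freedom and noncentrality $\nu_2\le g^2\|u\|^2\|v\|^2$. Lemma 1(i), applied with $R=\|u\|^2$, gives

$$\frac{\|u\|^2}{q_1(\hat u^\top u)^2}\le\{1+o_p(1)\}\Big(\frac1{\|u\|^2}+\frac1{q_1}\Big)=o_p(1),$$

and similarly for $v$. The denominator of $F$ is therefore $1+o_p(1+\nu_1)$, and estimating the variance does not change the limiting smallest power. ∎

### A.7 Proof of Theorem 4

**The Sobolev class.** Spread the mass $R_1$ evenly over the indices with $k\le k_1=\lfloor2^{-1/(2\beta)}k_*\rfloor$. This is feasible even for $L_1/2$, so

$$A\le A(R_1,L_1/2)\le\frac{R_1^2}{R_1+Dk_1}.$$

Conversely, the minimizer puts mass at most $\eta R_1$ on $k>\eta^{-1/(2\beta)}k_*$. Jensen's inequality gives

$$A\ge\frac{(1-\eta)^2R_1^2}{R_1+D\eta^{-1/(2\beta)}k_*}.$$

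These inequalities prove A1 and part (c), since $N\asymp n$.

To check A2, let $A$ be bounded. Then $Dk_*\to\infty$, since otherwise $\delta_n$ would be bounded below along a subsequence and $A$ would diverge there. The Kuhn–Tucker conditions are

$$f'(s_{dk})=(\kappa_0-\kappa_1k^{2\beta})_+.$$

If $\kappa_1>0$, the smoothness constraint is active. Some $s_{dk}$ with $k\ge k_*$ is then positive, so $\kappa_0\ge\kappa_1k_*^{2\beta}$. This inequality also holds if $\kappa_1=0$. Consequently,

$$f'(s_{dk})\ge(1-2^{-2\beta})f'(\max s)\qquad\text{for }k\le\max(1,k_*/2).$$

Since $A$ is bounded, so is $s$, and $f'(x)\asymp x$ on its range. Thus $Dk_*\max s^2=O(A)$, which gives A2.

These arguments remain valid when $R_1$ and $L_1$ are multiplied by factors tending to one. By Lemma 1(iii) and monotonicity, such a change multiplies $A$ by $1+o(1)$. The same is true of $B$. Changes of this size in $A$, $B$ and $g_n$ do not affect the limiting powers.

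**The design.** Form the $q$ regressors consisting of the constant, the cosines with $k\le K$, the coordinates of $Z$, and all products of a cosine with a coordinate of $Z$. Premultiply each subject's block by $\Sigma^{-1/2}$. Divide the four groups of columns by the square roots of $n\mathbf1^\top\Sigma^{-1}\mathbf1$, $N$, $N_Z$ and $N$, respectively. Call the resulting matrix $F$.

By B2, $EF^\top F=I_q$, and each subject contributes to $F^\top F$ a positive semidefinite matrix of norm $O(q/n)$. The matrix Chernoff inequality (Tropp 2012) states that independent positive semidefinite summands of norm at most $\varrho$, whose sum has mean $I_q$, satisfy

$$\Pr(\|\text{sum}-I_q\|>\eta)\le2q\exp\{-\eta^2/(3\varrho)\},\qquad0<\eta<1.$$

By B4, there is therefore a sequence $\kappa\to1$ such that, with probability tending to one,

$$\kappa^{-2}I_q\le F^\top F\le\kappa^2I_q.\tag{A.8}$$

The whitened response is $F\vartheta+\omega$ plus standard noise. Apart from the intercept, $\vartheta=(u,v,guv^\top)$, where

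$$u=\sqrt N(\mu_{dk})_{k\le K},\qquad v=\sqrt{N_Z}\,\theta,\qquad g=\gamma/\sqrt{N_Z}.$$

The vector $\omega$ comes from $(1+\gamma Z^\top\theta)$ times the part of $M$ beyond frequency $K$. By B2, $EF^\top\omega=0$. Independence across subjects then gives, under both hypotheses,

$$E\|F^\top\omega\|^2=O\{q(1+G_n^2)K^{-2\beta}\}\to0.\tag{A.9}$$

**Attaining the power.** On (A.8), add to the least squares estimate an independent normal vector with covariance $\kappa^2I_q-(F^\top F)^{-1}$. By (A.9), the result is uniformly within $o(1)$ in total variation of $\mathrm{Normal}(\vartheta,\kappa^2I_q)$. Dividing by $\kappa$ gives (5) with parameters $(u/\kappa,v/\kappa,\kappa g)$.

Truncation reduces $\|M\|_2^2$ by at most $L_0K^{-2\beta}=o(\delta_n^2)$. All the class parameters thus change by factors tending to one. Apply the tests of Theorem 1 or 3 at a level slightly below $\alpha$, and then let that level increase to $\alpha$.

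**Bounding the power.** Restrict to $m_0=0$ and to frequencies $k\le K$, so that $\omega=0$. Suppose that we observe $\tilde\vartheta\sim\mathrm{Normal}(\vartheta,\kappa^{-2}I_q)$, and generate the design independently. On (A.8), the vector

$$F\tilde\vartheta+\mathrm{Normal}(0,I-\kappa^{-2}FF^\top)$$

has the law of the whitened response. Up to $o(1)$, every test in (2) therefore gives a test in (5) with parameters $(\kappa u,\kappa v,g/\kappa)$.

By the last paragraph of A.4, and the choice of prior in A.5, the priors respect B3 and the restriction $\gamma\|\theta\|\le G_n$ with probability tending to one. The bounds of Theorems 1 and 3 apply, which proves (a) and (b). ∎
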